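\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rr}{\mathbb R}
\newcommand{\nn}{\mathbb N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bK}{\mathbf K}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Globally convergent Riccati observers and extended Kalman filters\\
by polynomial augmentation of smooth,\\ exponentially detectable systems on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
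\maketitle

\begin{abstract}
This paper addresses state estimation for a smooth nonlinear system whose state and measured signals remain in known compact sets. The state is augmented with polynomials of degree at most $N$, and the measurement equation is multiplied by the same polynomials. If the motion is exponentially detectable and $N$ is large enough, the Extended Kalman Filter (EKF) of the augmented system is shown to converge exponentially from every initial estimate and every positive definite initial covariance, with no truncation bias. The same holds for a Riccati observer whose gain depends on the measurements only. No normal form or exact linearisation is required, and the detectability condition is necessary for any robust exponential estimator. With a suitable tuning and $N$ large enough, the first-order error covariance of the filter is also ultimately within any prescribed factor larger than one of that of the Kalman filter linearised about the true motion. The results are applied to the estimation of a body pose and of linear and angular velocity biases from one direction or range measurement at a time, under a generic excitation condition. The required degree is polynomial in the detectability constant, but the filters are large and no claim of numerical efficiency is made.
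\end{abstract}

\section{Introduction}
Many estimators used in navigation calculate their gains from the Continuous Riccati Equation (CRE). For a uniformly observable linear system such an observer converges from every initial estimate. For a nonlinear system one normally uses the Extended Kalman Filter (EKF), which may settle on a wrong estimate when it is badly initialised. Much effort has therefore gone into rewriting nonlinear problems as linear ones.

Hamel and Samson \cite{HS16}, following Batista et al.\ \cite{BSO}, do this for position and velocity bias estimation with two devices. A direction measurement is turned into an implicit equation $0=C(t)x$ whose coefficients contain the measurement. A range measurement is handled by adding quadratic functions to the state. In their conclusion they note that the complete pose escapes exact linearisation, and they infer that Riccati observers and EKFs can then only be locally stable. Related work reflects this division. Riccati designs are global when the problem can be embedded exactly in a linear one \cite{AH,Melis2}, and local when they rest on a first-order approximation \cite{HS18,Melis1}. Exact embeddings require a strong finiteness property of the system \cite{FK}.

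The situation is similar for general systems. Convergence of the EKF is known for small initial errors or weak nonlinearities \cite{BBJ,Krener,Reif}. High-gain versions converge globally, but they need a triangular form and observability on arbitrarily short time-intervals \cite{Deza,BT}. Weaker assumptions are handled by estimators of a different nature. Nonlinear Luenberger observers need a transformation which, in the presence of inputs, depends on their past values \cite{AP,BA}. Moving horizon estimators only need exponential detectability \cite{Schiller}, a condition that no robust exponential estimator can avoid \cite{SW,ART}. However, like the general parameter estimation-based observers of \cite{YFO}, they rely on solving a non-convex optimisation problem.

Approximate linearisation in a large space of functions is the idea behind the polynomial EKF \cite{GMP}, Koopman observers \cite{SB}, and moment filters \cite{Teng}. Two difficulties arise. Truncation perturbs the model, and the augmented linear system need not inherit the detectability of the original one \cite{Peng,Tang}. Convergence results accordingly make additional assumptions, such as a finite-dimensional invariant space of functions \cite{SB}, or they concern infinite-dimensional observers \cite{MMW,Tang}.

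The present paper shows that, for smooth systems evolving in a compact set, exponential detectability alone is enough to make the EKF globally convergent. It suffices to write the system with redundant states and redundant measurement equations. The same polynomials are used for all systems, and the observer is an ordinary differential equation with no reset and no on-line optimisation. We also show that this global behaviour costs arbitrarily little in first-order accuracy. To our knowledge, global convergence of a Kalman-type filter had not been established under detectability alone.

The construction combines the two devices of \cite{HS16}. The state is augmented with polynomials, and the implicit measurement equation is multiplied by each of them. The central step is to prove that these products keep the part of the Riccati solution associated with the original state bounded \emph{independently of the degree}. The remaining nonlinear terms depend on the original state only, and their Lipschitz constants tend to zero as the degree grows. The usual quadratic Lyapunov function then decreases globally.

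Several ingredients are borrowed. Multiplying an equation by polynomials is standard in moment relaxations \cite{Lasserre,Teng}, and so is the use of a constraint as a pseudo-measurement in filtering \cite{TS}. Feeding back the error of an approximate linearisation, evaluated at the estimate, appears in \cite{AP}. The Riccati solution is bounded by the duality of \cite{KB}.

Section~\ref{sec:recalls} recalls the required notions. Section~\ref{sec:observers} defines the observers and states the main theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:pose} treats pose estimation, and Section~\ref{sec:conclusion} concludes. Technical proofs are given in the Appendix.

\section{Recalls}\label{sec:recalls}
We use the following notation.
\begin{itemize}
\item $|\cdot|$ is the Euclidean or spectral norm, $I_d$ is an identity matrix, and p.d.\ means symmetric positive definite. We write $|v|_P^2=v^\top Pv$.
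\item $\cC=[-1,1]^n$, and $\|p\|_j$ is the largest supremum on $\cC$ of the partial derivatives of $p$ of order at most $j$. Smooth means $C^\infty$.
\item $\cK_d$ is the set of points at distance at most $d$ from a set $\cK$.
\item A \emph{curve} is a continuous and piecewise $C^1$ function of time.
\end{itemize}

\subsection{Detectability and observability}
Consider the system
\begin{equation}\label{system}
\dot x=f(x,w),\qquad 0=g(x,w)
\end{equation}
with $x\in\rr^n$, where $f$ and $g$ are smooth and defined everywhere. The vector $w$ gathers all measured quantities. An explicit output $y=h(x,u)$ corresponds to $w=(u,y)$ and $g=h(x,u)-y$. State constraints may also be included in $g$.

We fix compact sets $\cW$, $\cK$ and $\cX$, with $\cK$ contained in the interior of $\cX$. After scaling the state, $\cX\subset(-1,1)^n$. A \emph{signal} is a piecewise continuous map $w:[0,\infty)\to\cW$. A \emph{motion} is a signal $w$ together with a curve $x$ that satisfies \eqref{system} and stays in $\cK$. The extent to which an arbitrary curve $z$ violates \eqref{system} is measured by
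\[
\cR(z,w):=|\dot z-f(z,w)|^2+|g(z,w)|^2 .
\]

\begin{definition}[exponential detectability]
Let $\gamma\ge1$ and $\alpha>0$. A motion $(x,w)$ is \emph{$(\gamma,\alpha)$-detectable} if, for all $0\le s\le t$ and all curves $z:[s,t]\to\cX$,
\begin{equation}\label{detect}
|z(t)-x(t)|^2\le\gamma\Big(e^{-2\alpha(t-s)}|z(s)-x(s)|^2+\int_s^te^{-2\alpha(t-\tau)}\cR(z,w)\,d\tau\Big).
\end{equation}
\end{definition}

This is an exponential form of incremental input/output-to-state stability \cite{SW,ART}, required only along the actual motion. Let us recall why it is necessary. Suppose that some estimator, fed with $w$ and started at any time $s$ from any guess $\bar x\in\cX$, guarantees for all curves $z$ in $\cX$ that
\begin{equation}\label{robust}
|z(t)-\hat x(t)|^2\le\gamma\Big(e^{-2\alpha(t-s)}|z(s)-\bar x|^2+\int_s^te^{-2\alpha(t-\tau)}\cR(z,w)\,d\tau\Big).
\end{equation}
We call it a \emph{robust exponential estimator} with rate $\alpha$. Take $\bar x=x(s)$. The choice $z=x$ gives $\hat x=x$, and \eqref{robust} then becomes \eqref{detect}.

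The next notion is the nonlinear counterpart of the Grammian condition used in \cite{HS16}.

\begin{definition}[uniform observability]
Let $\cX'$ be a compact set whose interior contains $\cX$. A motion is \emph{uniformly observable} on $\cX'$ if there exist $\delta,\mu>0$ such that, for all $t\ge\delta$ and all solutions $z:[t-\delta,t]\to\cX'$ of $\dot z=f(z,w)$,
\begin{equation}\label{uo}
\frac1\delta\int_{t-\delta}^t|g(z,w)|^2\,ds\ge\mu|z(t)-x(t)|^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:uo}
Such a motion is $(\gamma,\alpha)$-detectable for every $\alpha>0$, with $\gamma=\gamma_0(1+1/\mu)$. The number $\gamma_0$ depends only on $f$, $g$, $\delta$, $\alpha$ and the compact sets.
\end{lemma}
The proof is in Appendix~\ref{app:uo}.

\subsection{Properties of the Continuous Riccati Equation}
Let $A,C,Q,V$ be bounded piecewise continuous matrices, with $Q$ and $V$ uniformly p.d. Consider
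\begin{equation}\label{cre}
\dot P=2\lambda P+AP+PA^\top-PC^\top QCP+V,\qquad P(0)\ \text{p.d.}
\end{equation}
The usual CRE has $\lambda=0$. A positive $\lambda$ serves to prescribe a rate of convergence \cite{Reif}.

\begin{lemma}\label{lem:cre}
Let $\lambda\ge0$.
\begin{enumerate}
\item $P(t)$ exists and is p.d.\ for all $t\ge0$. If $P$ has size $D$, $|A|\le k_a$, $\tr(C^\top QC)\le k_c$ and $V\ge v_mI_d$, then
\[
\tr P^{-1}(t)\le\max\big(\tr P^{-1}(0),\ 2Dk_a/v_m+\sqrt{Dk_c/v_m}\big).
\]
\item If $\dot{\tilde X}=A\tilde X+d_1-PC^\top Q(C\tilde X+d_2)$, then $\cV=|\tilde X|^2_{P^{-1}}$ satisfies
\begin{equation}\label{lyap}
\dot\cV\le-2\lambda\cV-\tfrac12|C\tilde X|_Q^2-\tfrac12|P^{-1}\tilde X|_V^2+2|d_1|_{V^{-1}}^2+2|d_2|_Q^2 .
\end{equation}
\item If $\dot\pi=-A^\top\pi+C^\top\nu+\varphi$ on $[0,t]$, then
\begin{gather}
|\pi(t)|_{P(t)}\le\sqrt{\cJ}+2\int_0^te^{\lambda(t-s)}|\varphi(s)|_{P(s)}\,ds,\label{dual}\\
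\cJ:=e^{2\lambda t}|\pi(0)|_{P(0)}^2+\int_0^te^{2\lambda(t-s)}\big(|\pi|_V^2+|\nu|_{Q^{-1}}^2\big)ds .\notag
\end{gather}
\end{enumerate}
\end{lemma}
These facts are classical \cite{KB,HS16}. Short proofs are given in Appendix~\ref{app:cre}.

\section{Observers for the polynomially augmented system}\label{sec:observers}

\subsection{Augmented state and measurements}
Choose $d>0$ such that $\cK_{3d}\subset\cX$. Append to $g$ one smooth function of $x$ that equals $0$ on $\cK_d$ and $1$ outside $\cK_{2d}$. This extra equation expresses the prior knowledge on the state. It preserves the motions and \eqref{detect}, and it does not change $\cR$ for curves in $\cK_d$. From now on $g=(g_1,\dots,g_m)$ includes it. Choose also a smooth $1$-Lipschitz saturation $\sigma:\rr^n\to\cC$ that is the identity on $\cX$.

For $k\in\nn^n$, set $|k|=k_1+\dots+k_n$ and $\langle k\rangle=\max(1,|k|)$. Define the weighted Chebyshev polynomials
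\[
\theta_k(x):=\langle k\rangle^{-(3n+13)}\prod_{i=1}^n\cos(k_i\arccos x_i).
\]
Every smooth function $p$ on $\cC$ has an expansion $p=\sum_kp_k\theta_k$. Given a degree $N\ge1$, set
\[
S_Np:=\sum_{|k|\le N}p_k\theta_k,\qquad [p]:=(p_k)_{1\le|k|\le N},\qquad \Theta(x):=(\theta_k(x))_{1\le|k|\le N}.
\]
The augmented state is $X=\Theta(x)$. Its components with $|k|=1$ are the coordinates of $x$, so that $x=LX$ for a selection matrix $L$. We write $\Theta'$ for the Jacobian of $\Theta$.

Let $A(w)$ be the matrix with rows $[f(\cdot,w)^\top\nabla\theta_k]^\top$, for $1\le|k|\le N$. Let $C(w)$ be the matrix with rows $[g_i(\cdot,w)\theta_k]^\top$, for $1\le i\le m$ and $0\le|k|\le N$. Define the remainders $r_f$ and $r_g$ on $\cC\times\cW$ by
\begin{align*}
\Theta'(x)f(x,w)&=A(w)\Theta(x)+r_f(x,w),\\
\big(g_i(x,w)\theta_k(x)\big)_{i,k}&=C(w)\Theta(x)+r_g(x,w).
\end{align*}
The \emph{augmented system} is $\dot X=\bff(X,w)$, $0=\bg(X,w)$, with
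\begin{equation}\label{augmented}
\bff(X,w):=A(w)X+r_f(\sigma(LX),w),\qquad
\bg(X,w):=\begin{bmatrix}C(w)X+r_g(\sigma(LX),w)\\[2pt] \frac1N\big(X-\Theta(\sigma(LX))\big)\end{bmatrix}.
\end{equation}
The last block is the constraint $X=\Theta(x)$ with a small weight. This system is defined for every vector $X$, and it contains \eqref{system} exactly. Indeed, for $z\in\cX$,
\begin{equation}\label{exact}
\bff(\Theta(z),w)=\Theta'(z)f(z,w),\qquad \bg(\Theta(z),w)=B(z)g(z,w),
\end{equation}
where $B(z)$ is the matrix of the linear map $y\mapsto\big((y_i\theta_k(z))_{i,k},\,0\big)$.

We also fix constant p.d.\ matrices $V_0$ and $Q_0$ of sizes $n$ and $m$. They describe the noise in Section~\ref{sec:accuracy}, and may otherwise be taken equal to $I_d$. The \emph{data} are $f,g,\cW,\cK,\cX,d,\sigma,\alpha,V_0,Q_0$. The symbol $c_0$ denotes a positive number that depends only on the data and on the orders of differentiation involved. The symbol $c$ denotes a positive number bounded by $c_0\gamma^{c_0}$. Both may change from line to line. \emph{They never depend on $N$, on time, on the motion, or on the tuning and initialisation of the observer.}

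\begin{lemma}\label{lem:cheb}
For every smooth $p$ and every $j\ge0$,
\begin{equation}\label{approx}
\|p-S_Np\|_j\le c_0N^{-2}\|p\|_{2j+n+3},\qquad \sum_k|p_k|\le c_0\|p\|_{4n+14}.
\end{equation}
Moreover, on $\cC\times\cW$,
\begin{equation}\label{small}
|\Theta|+|\Theta'|+|B|\le c_0,\qquad |\partial_xr_f|+|\partial_xr_g|\le c_0N^{-2}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:cheb}.

\subsection{Global convergence}
Let $\bar w$ be the available, possibly noisy, version of $w$. The observer is
\begin{equation}\label{observer}
\left\{\begin{aligned}
\dot{\hat X}&=\bff(\hat X,\bar w)-P\bC^\top Q\,\bg(\hat X,\bar w),\qquad \hat x=L\hat X,\\
\dot P&=2\lambda P+\bA P+P\bA^\top-P\bC^\top Q\bC P+V .
\end{aligned}\right.
\end{equation}
The symmetric matrices $Q$ and $V$ are smooth functions of $(t,\hat X)$ such that, for some $\epsilon\in(0,1]$,
\begin{equation}\label{weights}
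\epsilon I_d\le Q\le\epsilon^{-1}I_d,\qquad \epsilon I_d\le V\le\epsilon^{-1}I_d .
\end{equation}
Identity matrices are an admissible choice. We consider two versions.
\begin{itemize}
\item[(R)] $\bA=A(\bar w)$ and $\bC=[\,C(\bar w)^\top\ \ I_d/N\,]^\top$. When $Q$ and $V$ are constant, the gain depends on the measurements only, as for the Riccati observers of \cite{HS16}.
\item[(E)] $\bA=\partial_X\bff(\hat X,\bar w)$ and $\bC=\partial_X\bg(\hat X,\bar w)$. For $\lambda=0$ this is the ordinary EKF of the augmented system.
\end{itemize}

\begin{theorem}[global convergence]\label{thm:main}
There exist $c_1,c_2\ge1$, depending only on the data, with the following property. Let $(x,w)$ be a $(\gamma,\alpha)$-detectable motion, let $0\le\lambda\le\alpha$, and let
\begin{equation}\label{degree}
N\ge c_1\gamma^{c_2}\epsilon^{-3}.
\end{equation}
Let $\bar w$ be a signal with $|\bar w-w|\le1/N$. Then, in both versions, for every $\hat X(0)$ and every p.d.\ $P(0)$:
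\begin{enumerate}
\item the solution of \eqref{observer} exists on $[0,\infty)$, and $P$ and $P^{-1}$ are bounded;
\item with $\lambda_N=\lambda+\epsilon/(8N)$, every curve $z$ in $\cK_d$ satisfies
\begin{equation}\label{main}
|z(t)-\hat x(t)|^2\le M\Big(e^{-2\lambda_Nt}|\Theta(z(0))-\hat X(0)|^2+\int_0^te^{-2\lambda_N(t-s)}\cR(z,\bar w)\,ds\Big),
\end{equation}
where $M$ depends only on the data, $\gamma$, $\epsilon$, $|P(0)|$ and $|P(0)^{-1}|$;
\item if $\bar w=w$, then $x-\hat x$ and $\Theta(x)-\hat X$ converge to zero at the exponential rate $\lambda_N$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks}:
\begin{itemize}
\item For $z=x$ one has $\cR(x,\bar w)\le c_0|\bar w-w|^2$. Hence \eqref{main} bounds the effect of measurement errors smaller than $1/N$.
\item Take $\lambda=\alpha$, $P(0)=I_d$ and $\hat X(0)=\Theta(\bar x)$. Then \eqref{main} gives \eqref{robust} on $\cK_d$, with another constant. Thus, whenever \emph{any} robust exponential estimator achieves the rate $\alpha$, a Riccati observer achieves it too, for curves in a smaller neighbourhood of $\cK$.
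\item By Lemma~\ref{lem:uo}, every rate can be assigned for uniformly observable motions. For a given rate, a degree polynomial in $1/\mu$ suffices.
\end{itemize}

\subsection{Accuracy of the filter}\label{sec:accuracy}
Let $F(t)=\partial_xf$ and $H(t)=\partial_xg$ be evaluated along the motion, and let
\begin{equation}\label{sigma}
\dot\Sigma=2\lambda\Sigma+F\Sigma+\Sigma F^\top-\Sigma H^\top Q_0H\Sigma+V_0,\qquad\Sigma(0)=I_d .
\end{equation}
For $\lambda=0$, $\Sigma$ is the optimal error covariance for the system linearised about the \emph{true} motion, with noise intensities $V_0$ and $Q_0^{-1}$. In view of \eqref{exact}, the corresponding tuning for the augmented system is
\begin{equation}\label{tuning}
V=\Theta'V_0\Theta'^\top+\epsilon I_d,\qquad Q^{-1}=BQ_0^{-1}B^\top+\epsilon I_d,
\end{equation}
with $\Theta'$ and $B$ evaluated at $\sigma(\hat x)$. By \eqref{small}, this choice satisfies \eqref{weights} for all $N$ when $\epsilon\le\epsilon_0$, where $\epsilon_0\in(0,1]$ depends only on the data.

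\begin{theorem}[nearly optimal covariance]\label{thm:opt}
Let the motion be $(\gamma,\alpha)$-detectable. Consider version {\rm(E)} with $\lambda=0$, $\bar w=w$, the tuning \eqref{tuning}, $\epsilon\le\epsilon_0$, and $N$ as in \eqref{degree}. For every $\hat X(0)$ and every p.d.\ $P(0)$,
\[
LP(t)L^\top\le(1+c\epsilon)\,\Sigma(t)\quad\text{for all sufficiently large }t .
\]
\end{theorem}

This also bounds the actual error covariance at first order. Set $\bK=P\bC^\top Q$, and denote the residuals of a perturbed trajectory $z$ by $n_1=\dot z-f(z,\bar w)$ and $n_2=g(z,\bar w)$. The linearisation of the error equation about $\hat X=\Theta(x)$ is
\[
\dot{\tilde X}=(\bA-\bK\bC)\tilde X+\Theta'n_1+\bK Bn_2 .
\]
Drive this linear equation by independent white noises of intensities $V_0$ and $Q_0^{-1}$. Its covariance satisfies a Lyapunov equation whose forcing term is at most $V+\bK Q^{-1}\bK^\top$. The CRE is the same Lyapunov equation with that forcing term. The covariance therefore stays below $P$ if it starts below $P(0)$.

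\section{Stability analysis}\label{sec:analysis}
In this section the motion is $(\gamma,\alpha)$-detectable and $0\le\lambda\le\alpha$.

\subsection{A linear identity implied by detectability}
Set $K=\Sigma H^\top Q_0$, and let $\Psi(t,s)$ be the transition matrix of $F-KH$.

\begin{lemma}\label{lem:linear}
One has $|\Sigma|+|\Sigma^{-1}|\le c$. There is a number $\kappa\in[1/c,1]$ such that, with $\beta:=\lambda+\kappa$,
\[
|\Psi(t,s)|\le ce^{-\beta(t-s)}\qquad(0\le s\le t).
\]
\end{lemma}
The proof is in Appendix~\ref{app:linear}. The next lemma is the key to both theorems.

\begin{lemma}\label{lem:key}
Let $t\ge0$ and let $\ell\in\rr^n$ be a unit vector. There exist functions $p(s,z)\in\rr$ and $q(s,z)\in\rr^m$ on $[0,t]\times\cC$ such that
\begin{gather}
\partial_sp+f(z,w(s))^\top\nabla p=g(z,w(s))^\top q,\qquad p(t,z)=\ell^\top(z-x(t)),\label{transport}\\
\|p(s,\cdot)\|_j+\|q(s,\cdot)\|_j\le ce^{-\beta(t-s)}\quad\text{for each }j,\label{decay}\\
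\nabla p(s,x(s))=\Psi(t,s)^\top\ell,\qquad q(s,x(s))=K(s)^\top\Psi(t,s)^\top\ell .\label{jet}
\end{gather}
Both functions are smooth in $z$. As functions of $s$, $p$ is continuous and piecewise $C^1$, and $q$ is piecewise continuous.
\end{lemma}

The proof is in Appendix~\ref{app:key}. To see what the lemma means, integrate \eqref{transport} along a solution of $\dot z=f(z,w)$ in $\cC$:
\[
\ell^\top(z(t)-x(t))=p(0,z(0))+\int_0^tg(z,w)^\top q(s,z)\,ds .
\]
The first term is exponentially small. Once $q$ is expanded on the $\theta_k$, the second term is \emph{linear} in the products $g_i\theta_k$, with rapidly decreasing coefficients. The functions $p$ and $q$ depend on the unknown motion, but they are used in the analysis only.

\subsection{A bound on the Riccati solution}
In both versions of the observer, \eqref{augmented} and \eqref{small} give
\begin{equation}\label{structure}
\bA=A(\bar w)+E_1L,\qquad
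\bC=\begin{bmatrix}C(\bar w)+E_2L\\ (I_d-E_3L)/N\end{bmatrix},\qquad
|E_1|+|E_2|\le c_0N^{-2},\quad|E_3|\le c_0,
\end{equation}
with $E_1=E_2=E_3=0$ in version (R). For a fixed $N$ these matrices are bounded whatever $\hat X$ is. By Lemma~\ref{lem:cre}, $P^{-1}$ is bounded and $P$ cannot escape in finite time. Since $\bff$ and $\bg$ grow at most linearly, the solution of \eqref{observer} exists on $[0,\infty)$.

\begin{lemma}\label{lem:gamma}
Set $\Gamma(t):=|LP(t)L^\top|$. If $N\ge c$ and $|\bar w-w|\le1/N$, then
\begin{equation}\label{gamma}
\Gamma(t)\le c\big(\epsilon^{-1}+|P(0)|e^{-\kappa t}\big).
\end{equation}
Moreover $P$ is bounded, with a bound that may depend on $N$.
\end{lemma}

\begin{proof}
Fix $t$ and $\ell$, and take $p$ and $q$ from Lemma~\ref{lem:key}. Set $\pi(s)=[p(s,\cdot)]$, so that $\pi(t)=L^\top\ell$. Let $\nu_1(s)$ be the vector of the coefficients of index $0\le|k|\le N$ of the functions $q_i(s,\cdot)$. By \eqref{approx} and \eqref{decay},
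\[
|\pi(s)|+|\nu_1(s)|\le ce^{-\beta(t-s)} .
\]
The definitions of $A$ and $C$ give
\[
A(\bar w)^\top\pi=[f(\cdot,\bar w)^\top\nabla S_Np],\qquad C(\bar w)^\top\nu_1=[g(\cdot,\bar w)^\top S_Nq].
\]
Define the defect $\Delta:=\dot\pi+\bA^\top\pi-(C(\bar w)+E_2L)^\top\nu_1$. By \eqref{transport},
\begin{align*}
\Delta={}&\big[f(\cdot,\bar w)^\top\nabla S_Np-f(\cdot,w)^\top\nabla p\big]+\big[g(\cdot,w)^\top q-g(\cdot,\bar w)^\top S_Nq\big]\\
&+L^\top(E_1^\top\pi-E_2^\top\nu_1).
\end{align*}
Bound each bracket by the second inequality in \eqref{approx}. Then use the first inequality, the smoothness of $f$ and $g$ in $w$, and \eqref{decay}. This yields
\begin{equation}\label{defect}
|\Delta(s)|\le c\big(N^{-2}+|\bar w(s)-w(s)|\big)e^{-\beta(t-s)}\le\frac cNe^{-\beta(t-s)} .
\end{equation}

The last block of $\bC$ absorbs this defect. Indeed, set $\nu=(\nu_1,N\Delta)$ and $\varphi=L^\top E_3^\top\Delta$. By \eqref{structure},
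\begin{equation}\label{adjoint}
\dot\pi=-\bA^\top\pi+\bC^\top\nu+\varphi,\qquad|\nu(s)|\le ce^{-\beta(t-s)},\qquad|\varphi|_P\le c_0|\Delta|\sqrt\Gamma .
\end{equation}
Apply \eqref{dual}, recall that $\beta-\lambda=\kappa$, and maximise over $\ell$:
\[
\sqrt{\Gamma(t)}\le k_1+k_2e^{-\kappa t}+\frac cN\int_0^te^{-\kappa(t-s)}\sqrt{\Gamma(s)}\,ds,
\qquad k_1=c\epsilon^{-1/2},\quad k_2=c|P(0)|^{1/2}.
\]
Take $N$ large enough that $c/N\le\kappa/2$. The function $2k_1+k_2e^{-\kappa t/2}$ then satisfies the reverse integral inequality. By Gronwall's lemma it dominates $\sqrt\Gamma$, which proves \eqref{gamma}.

Finally, let $\ell'$ be any unit vector of the augmented space. Take $\pi(s)=e^{-\beta(t-s)}\ell'$ and $\nu_1=0$, and define $\Delta$, $\nu$ and $\varphi$ by the same formulas. The differential equation in \eqref{adjoint} and the bound on $\varphi$ still hold. Now $|\Delta|$ and $|\nu|$ are bounded by $e^{-\beta(t-s)}$ times a constant that depends on $N$. Since $\Gamma$ is bounded, \eqref{dual} bounds $|\ell'|_{P(t)}$ uniformly in $t$ and $\ell'$.
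\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The first item has just been proved. Let $z$ be a curve in $\cK_d$. Set $\tilde X=\Theta(z)-\hat X$ and $\tilde x=L\tilde X=z-\hat x$. By \eqref{exact} and \eqref{observer},
\[
\dot{\tilde X}=\bA\tilde X+d_1-P\bC^\top Q(\bC\tilde X+d_2),
\]
with
\begin{align*}
d_1&=\big\{\bff(\Theta(z),\bar w)-\bff(\hat X,\bar w)-\bA\tilde X\big\}+\Theta'(z)\big(\dot z-f(z,\bar w)\big),\\
d_2&=\big\{\bg(\Theta(z),\bar w)-\bg(\hat X,\bar w)-\bC\tilde X\big\}-B(z)g(z,\bar w).
\end{align*}
The terms of \eqref{augmented} that are linear in $X$ cancel inside the braces. The other terms depend on $LX$ only, and are globally Lipschitz with constant $c_0/N$. Together with \eqref{structure}, this gives, for errors of any size,
\[
|d_1|^2+|d_2|^2\le c_0\big(N^{-2}|\tilde x|^2+\cR(z,\bar w)\big).
\]
The last block of $\bC$ gives $|\bC\tilde X|^2\ge|\tilde X|^2/(2N^2)-c_0|\tilde x|^2/N^2$. With $\cV=|\tilde X|_{P^{-1}}^2$, it follows that
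\[
\tfrac12|\bC\tilde X|_Q^2+\tfrac12|P^{-1}\tilde X|_V^2
\ge\frac\epsilon4\Big(\frac{|\tilde X|^2}{N^2}+|P^{-1}\tilde X|^2\Big)-\frac{c_0|\tilde x|^2}{N^2}
\ge\frac{\epsilon}{2N}\cV-\frac{c_0|\tilde x|^2}{N^2}.
\]
Also $|\tilde x|^2\le|LP^{1/2}|^2\cV=\Gamma\cV$. Inserting these relations and \eqref{gamma} in \eqref{lyap} yields
\[
\dot\cV\le-\Big(2\lambda+\frac\epsilon{2N}-\frac{c}{\epsilon^2N^2}-\frac{c|P(0)|}{\epsilon N^2}e^{-\kappa t}\Big)\cV+\frac{c_0}\epsilon\cR(z,\bar w).
\]
For suitable $c_1$ and $c_2$, condition \eqref{degree} implies both the requirement of Lemma~\ref{lem:gamma} and $c/(\epsilon^2N^2)\le\epsilon/(4N)$. The term containing $e^{-\kappa t}$ has an integral at most $c|P(0)|$. Hence
\[
\cV(t)\le e^{c|P(0)|}\Big(e^{-2\lambda_Nt}\cV(0)+\frac{c_0}\epsilon\int_0^te^{-2\lambda_N(t-s)}\cR(z,\bar w)\,ds\Big).
\]
Inequality \eqref{main} follows from $|\tilde x|^2\le\Gamma\cV$ and $\cV(0)\le|P(0)^{-1}||\tilde X(0)|^2$. For the third item, take $z=x$ and use $|\tilde X|^2\le|P|\cV$. \qed

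\subsection{Proof of Theorem \ref{thm:opt}}
Use the functions $\pi$, $\nu$ and $\varphi$ of \eqref{adjoint}. Here $\beta=\kappa$. At the point $\hat z=\sigma(\hat x(s))$,
\[
\Theta'(\hat z)^\top\pi(s)=\nabla S_Np(s,\hat z),\qquad B(\hat z)^\top\nu(s)=S_Nq(s,\hat z).
\]
By \eqref{approx} and \eqref{decay}, these vectors are bounded by $ce^{-\kappa(t-s)}$. They differ from the two vectors in \eqref{jet} by at most $c(N^{-2}+|x(s)-\hat x(s)|)e^{-\kappa(t-s)}$. Theorem~\ref{thm:main} gives $x-\hat x\to0$, and \eqref{degree} gives $N^{-2}\le\epsilon^6$. With the tuning \eqref{tuning}, therefore,
\[
\cJ\le\int_0^t\ell^\top\Psi(t,s)\big(V_0+KQ_0^{-1}K^\top\big)\Psi(t,s)^\top\ell\,ds+c\epsilon+o(1)
\]
as $t\to\infty$, uniformly in $\ell$. Equation \eqref{sigma} can be written
\[
\dot\Sigma=(F-KH)\Sigma+\Sigma(F-KH)^\top+V_0+KQ_0^{-1}K^\top,
\]
so the integral above is at most $\ell^\top\Sigma(t)\ell$.

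Since $\bar w=w$, \eqref{defect} and \eqref{gamma} bound the last term of \eqref{dual} by $cN^{-2}\epsilon^{-1/2}+o(1)\le c\epsilon+o(1)$. Squaring \eqref{dual} and using $|\Sigma|\le c$ gives
\[
\ell^\top LP(t)L^\top\ell\le\ell^\top\Sigma(t)\ell+c\epsilon+o(1).
\]
The result follows from $|\Sigma^{-1}|\le c$. \qed

\section{Observers for pose estimation from direction or range measurements}\label{sec:pose}

\subsection{Biased linear and angular velocity measurements}
Consider a body with position $\xi\in\rr^3$ and orientation $R\in SO(3)$. Its linear and angular velocities in the body frame are $v+a$ and $\omega+b$. The vector $u=(v,\omega)$ is measured, and the constant biases $a$ and $b$ are unknown. Given fixed source points $\zeta_1,\dots,\zeta_l$, set $x_i=R^\top(\xi-\zeta_i)\in\rr^3$. Then
\begin{equation}\label{pose}
\dot x_i=-(\omega+b)\times x_i+v+a,\qquad\dot a=\dot b=0,\qquad0=s_i\big(h_i(x_i)-y_i\big).
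\end{equation}
Here $h_i(x_i)$ is either the direction $x_i/|x_i|$ or the range $|x_i|$. The known signal $s_i(t)\in\{0,1\}$ tells whether the source is seen, and we set $y_i=0$ when it is not. This is a system \eqref{system} with $x=(x_1,\dots,x_l,a,b)$ and $w=(u,(s_i,y_i)_i)$.

Given $0<r_1<r_2$, let
\[
\cK=\{r_1\le|x_i|\le r_2\ \text{for all }i,\ \ |a|\le r_2,\ \ |b|\le r_2\}.
\]
Define $\cX'$ in the same way with $r_1/2$ and $2r_2$, and take $\cX$ in between. The functions $h_i$ are made smooth by modifying them for $|x_i|<r_1/4$. The scaling of the state is left implicit.

The following lemma confirms, for this system, the obstruction anticipated in \cite{HS16}.

\begin{lemma}
With range measurements, there is no continuous injective map $\Xi$ from $\cK$ to a finite-dimensional vector space such that $\frac d{dt}\Xi(x)=\mathcal A(w)\Xi(x)+\mathcal B(w)$ along all motions, whatever the functions $\mathcal A$ and $\mathcal B$.
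\end{lemma}

\begin{proof}
Take $u=0$, $a=0$, $s_i=1$, $x_i(0)=(r_1,0,0)$ and $b=(0,0,b_0)$, with $0<b_0\le r_2$. The signal $w$ is a constant that does not depend on $b_0$. The function $\Xi(x(t))$ is non-constant and has period $2\pi/b_0$. It thus has a non-zero Fourier coefficient of some index $j\ne0$. This coefficient is an eigenvector of $\mathcal A(w)$ for the eigenvalue $\mathrm ijb_0$. A finite spectrum allows this for countably many $b_0$ only.
\end{proof}

\subsection{Excitation condition and global convergence}
Fix $\delta>0$. Let $\mathcal Z$ be the set $\cX'$ for $l=1$, and write $z=(x_1,a,b)$. Call a velocity profile $u\in C([0,\delta],\rr^6)$ \emph{exciting} if there is $\mu>0$ with the following property. For both types of sensor, and for all profiles in a neighbourhood of $u$ in the supremum norm, any two solutions $z,z':[0,\delta]\to\mathcal Z$ of the differential equations in \eqref{pose} satisfy
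\begin{equation}\label{exciting}
\int_0^\delta|h(x_1)-h(x_1')|^2\,dt\ge\mu|z(0)-z'(0)|^2 .
\end{equation}

\begin{lemma}\label{lem:generic}
The exciting profiles form an open and dense subset of $C([0,\delta],\rr^6)$.
\end{lemma}
This is a variant of the genericity of universal inputs \cite{Sussmann}. A direct proof is given in Appendix~\ref{app:generic}.

\begin{corollary}\label{cor:pose}
Consider a motion of \eqref{pose} in $\cK$ with bounded velocities. Assume that there exist $\bar\delta>0$ and a compact set $\mathcal U$ of exciting profiles with the following property. Every time-interval of length $\bar\delta$ contains, for each $i$, an interval $[t_i,t_i+\delta]$ on which $s_i=1$ and $u(t_i+\cdot)\in\mathcal U$.

Then, for every $\lambda\ge0$ and $\epsilon\in(0,1]$, the conclusions of Theorem~\ref{thm:main} hold for all sufficiently large $N$. In particular, with exact measurements, the estimates of $x_1,\dots,x_l,a,b$ converge exponentially from every initial condition. If three of the source points are known and not aligned, so does an estimate of $(\xi,R)$.
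\end{corollary}

\begin{proof}
By compactness, \eqref{exciting} holds on $\mathcal U$ with a single $\mu$. Consider a solution that stays in $\cX'$ on $[t-\bar\delta,t]$. For each $i$, the integral of $|g|^2$ dominates a constant times the squared error on $(x_i,a,b)$ at time $t_i$. These variables form a subsystem, so by Gronwall's lemma the same holds at time $t$. Summing over $i$ gives \eqref{uo}. Lemma~\ref{lem:uo} and Theorem~\ref{thm:main} then apply.

Let $\zeta_1,\zeta_2,\zeta_3$ be known and not aligned. The matrix $R^\top$ maps $\zeta_2-\zeta_1$, $\zeta_3-\zeta_1$ and their cross product to $x_1-x_2$, $x_1-x_3$ and their cross product. Hence $R$ and $\xi=\zeta_1+Rx_1$ are polynomial functions of $x$, and it suffices to evaluate them at $\hat x$.
\end{proof}

\noindent\emph{Remarks}:
\begin{itemize}
\item The sources never need to be seen simultaneously. One range at a time is enough, and there may be intervals with no source in view.
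\item When the source points are unknown, the corollary estimates their positions in the body frame together with both biases.
\item The estimate of $R$ need not be a rotation matrix during the transient. This is why the topology of $SO(3)$ is no obstruction.
\end{itemize}

\section{Concluding remarks}\label{sec:conclusion}
For smooth systems whose state and signals stay in known compact sets, the local character of the EKF can be removed by rewriting the equations. After polynomial augmentation of sufficiently high degree, the filter converges globally along every exponentially detectable motion with given constants. It can also be tuned to be nearly optimal at first order.

These results have clear limits. The augmented state has dimension $\binom{N+n}{n}-1$, and neither the weights of the polynomials nor the bound \eqref{degree} has been optimised. No numerical experiment is reported, and the degrees guaranteed by the proof are not meant for implementation. The robustness estimate assumes measurement errors smaller than $1/N$, and the covariance interpretation concerns the linearised error only. Natural next steps are to find the smallest useful augmentation for specific navigation problems, and to replace the generic condition of Corollary~\ref{cor:pose} by explicit excitation inequalities.

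\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:uo}}\label{app:uo}
Let $z:[s,t]\to\cX$ be a curve. The numbers $k_i$ below depend only on the quantities listed in the lemma. On an interval of length at most $\delta$, the exponential weights in \eqref{detect} are at least $e^{-2\alpha\delta}$. If $t-s<\delta$, \eqref{detect} thus follows from Gronwall's lemma.

Otherwise set $E^2=\int_{t-\delta}^t\cR(z,w)\,d\tau$. Let $\bar z$ solve $\dot{\bar z}=f(\bar z,w)$ backward from $\bar z(t)=z(t)$. On $[t-\delta,t]$, as long as $\bar z\in\cX'$, Gronwall's lemma gives $|\bar z-z|\le k_1E$.

Suppose that $k_1E$ is smaller than the distance from $\cX$ to the complement of $\cX'$. Then $\bar z$ stays in $\cX'$, and \eqref{uo} gives $\mu|z(t)-x(t)|^2\le k_2E^2$. In the opposite case $E$ is bounded below, so that $|z(t)-x(t)|^2\le4n\le k_3E^2$. Both cases yield \eqref{detect}.

\subsection{Proof of Lemma \ref{lem:cre}}\label{app:cre}
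While $P$ is p.d.,
\begin{equation}\label{inverse}
\tfrac d{dt}P^{-1}=-2\lambda P^{-1}-P^{-1}A-A^\top P^{-1}+C^\top QC-P^{-1}VP^{-1}.
\end{equation}
Hence $y=\tr P^{-1}$ satisfies $\dot y\le2k_ay+k_c-v_my^2/D$. Also $\frac d{dt}\tr P\le2(\lambda+k_a)\tr P+\tr V$. The first item follows.

For the second item, \eqref{inverse} gives
\[
\dot\cV=-2\lambda\cV-|C\tilde X|_Q^2-|P^{-1}\tilde X|_V^2+2d_1^\top P^{-1}\tilde X-2d_2^\top QC\tilde X,
\]
and Young's inequality yields \eqref{lyap}.

For the third item,
\[
\tfrac d{ds}|\pi|_P^2=2\lambda|\pi|_P^2+|\pi|_V^2+2\nu^\top CP\pi-|CP\pi|_Q^2+2\varphi^\top P\pi
\le2\lambda|\pi|_P^2+|\pi|_V^2+|\nu|_{Q^{-1}}^2+2|\varphi|_P|\pi|_P .
\]
Let $Y$ be the maximum of $e^{\lambda(t-s)}|\pi(s)|_{P(s)}$ on $[0,t]$, and let $\mathcal I$ be the integral in \eqref{dual}. Integration gives $Y^2\le\cJ+2\mathcal IY$. Therefore $Y\le\sqrt\cJ+2\mathcal I$.

\subsection{Proof of Lemma \ref{lem:cheb}}\label{app:cheb}
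Let $T_k=\langle k\rangle^{3n+13}\theta_k$. Markov's inequality states that differentiating a polynomial of degree $k_i$ multiplies its supremum on $[-1,1]$ by at most $k_i^2$. Hence $\|T_k\|_j\le\langle k\rangle^{2j}$.

The coefficient of $T_k$ in the expansion of $p$ is a Fourier cosine coefficient of $p(\cos\vartheta_1,\dots,\cos\vartheta_n)$. Integrating by parts $j'$ times in the variable with the largest $k_i$ bounds it by $c_0\langle k\rangle^{-j'}\|p\|_{j'}$. Since $\sum_k\langle k\rangle^{-n-1}<\infty$, the choices $j'=2j+n+3$ and $j'=4n+14$ give \eqref{approx}.

Next, $\sum_k\|\theta_k\|_{n+6}\le\sum_k\langle k\rangle^{-n-1}<\infty$, which bounds $\Theta$, $\Theta'$ and $B$. Up to a term independent of $x$, the component of index $k$ of $r_f$ is $p-S_Np$ with $p=f^\top\nabla\theta_k$. Its gradient is therefore bounded by
\[
c_0N^{-2}\|f^\top\nabla\theta_k\|_{n+5}\le c_0N^{-2}\|\theta_k\|_{n+6}.
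\]
Summing over $k$ bounds $\partial_xr_f$. The same argument with $p=g_i\theta_k$ bounds $\partial_xr_g$.

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}
Let $\xi$ be any curve on $[0,t]$. Apply \eqref{detect} to $z=x+\eta\xi$, divide by $\eta^2$, and let $\eta\to0$. Since $\lambda\le\alpha$,
\begin{equation}\label{lindetect}
|\xi(t)|^2\le\gamma\Big(e^{-2\lambda t}|\xi(0)|^2+\int_0^te^{-2\lambda(t-s)}\big(|\dot\xi-F\xi|^2+|H\xi|^2\big)ds\Big).
\end{equation}
Take the solution of $\dot\xi=(F+V_0\Sigma^{-1})\xi$ with an arbitrary final value $\xi(t)$. By \eqref{inverse},
\[
\tfrac d{ds}|\xi|_{\Sigma^{-1}}^2=-2\lambda|\xi|_{\Sigma^{-1}}^2+|H\xi|_{Q_0}^2+|\dot\xi-F\xi|_{V_0^{-1}}^2 .
\]
The right-hand side of \eqref{lindetect} is thus at most $c_0\gamma|\xi(t)|^2_{\Sigma^{-1}(t)}$. This proves $|\Sigma|\le c_0\gamma$. The first item of Lemma~\ref{lem:cre} gives $|\Sigma^{-1}|\le c_0$.

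Now apply \eqref{lyap} with $d_1=d_2=0$ to a solution of $\dot\xi=(F-KH)\xi$. Since $|\Sigma^{-1}\xi|^2\ge\cV/|\Sigma|$, we obtain $\dot\cV\le-2(\lambda+\kappa)\cV$ for some $\kappa\in[1/c,1]$. The bound on $\Psi$ follows.

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
We first solve \eqref{transport} near the motion, using the flow of a local observer. Cutting off this solution creates errors supported away from the motion. We then remove these errors by using \eqref{detect}.

Only the values of $f$ on $\cC$ matter. We may therefore multiply $f$ by a cut-off function equal to one on $\cC$, and assume that it vanishes outside a fixed ball $\mathcal B\supset\cC$. The flow $\phi(\tau,s,z)$ of $\dot z=f(z,w)$, from time $s$ to time $\tau$, is then complete and preserves $\mathcal B$. In this proof the norms $\|\cdot\|_j$ are taken on $\mathcal B$. Write $\mathcal D=\partial_s+f(z,w(s))^\top\nabla$. Differential identities are understood away from the discontinuities of $w$.

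\medskip\noindent\emph{Step 1: a contracting local flow.} Set
\[
G(s,\xi)=f(x(s)+\xi,w(s))-f(x(s),w(s))-K(s)g(x(s)+\xi,w(s)),
\]
and let $\psi(\tau,s,\xi)$ be the flow of $\dot\xi=G(s,\xi)$. One has $G(s,0)=0$ and $\partial_\xi G(s,0)=F-KH$. Each derivative of $G$ in $\xi$ is bounded by $c$ for $|\xi|\le1$. We claim that there is $\rho\ge1/c$ such that
\begin{equation}\label{flow}
|\partial_\xi^j\psi(\tau,s,\xi)|\le ce^{-\beta(\tau-s)}\qquad\text{for }|\xi|\le3\rho,\ \tau\ge s,\text{ and each }j\ge0 .
\end{equation}

Choose $M_1,M_2\in[1,c]$ such that $|\Psi(\tau,s)|\le M_1e^{-\beta(\tau-s)}$ and $|\partial_\xi G(s,\xi)-\partial_\xi G(s,0)|\le M_2|\xi|$ for $|\xi|\le1$. Set
\[
\rho=\min\Big(\frac1{9M_1},\frac\beta{9M_1^2M_2}\Big).
\]
While $|\psi|\le1$, both $\psi$ and $\partial_\xi\psi$ satisfy linear equations with a matrix of the form $F-KH+E$, where $|E|\le M_2|\psi|$. By Gronwall's lemma, their transition matrices from $\tau'$ to $\tau$ are bounded by
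\[
M_1\exp\Big(-\beta(\tau-\tau')+M_1\int_{\tau'}^\tau|E|\Big).
\]
As long as $|\psi|\le9M_1\rho e^{-\beta(\tau-s)}$, one has $M_1\int|E|\le1$. This in turn gives $|\psi|\le3eM_1\rho e^{-\beta(\tau-s)}$. Since $3e<9$, the bound persists for all $\tau\ge s$. This proves \eqref{flow} for $j=0,1$.

For $j\ge2$, $\partial^j_\xi\psi$ satisfies the variational equation with zero initial value and a forcing term. Each summand of this term is a derivative of $G$ applied to at least two derivatives of $\psi$ of orders between $1$ and $j-1$. By induction it is bounded by $ce^{-2\beta(\tau-s)}$. Variation of constants then gives \eqref{flow}, because $1/\beta\le c$.

\medskip\noindent\emph{Step 2: the local solution.} Let $\chi$ be smooth, equal to $1$ for $|\xi|\le\rho$ and to $0$ for $|\xi|\ge2\rho$, with each derivative bounded by $c$. With $\xi=z-x(s)$, define
\[
p^{\rm loc}(s,z)=\chi(\xi)\,\ell^\top\psi(t,s,\xi),\qquad
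q^{\rm loc}(s,z)=\chi(\xi)\,K(s)^\top\partial_\xi\psi(t,s,\xi)^\top\ell,
\]
extended by zero. One has $\mathcal D\xi=G+Kg$, and the flow satisfies $\partial_s\psi+\partial_\xi\psi\,G=0$. Therefore
\begin{equation}\label{local}
\mathcal Dp^{\rm loc}=g^\top q^{\rm loc}+b_s,\qquad p^{\rm loc}(t,z)=\ell^\top(z-x(t))-b_*(z),
\end{equation}
where
\begin{align*}
b_s(z)&=\ell^\top\psi(t,s,\xi)\ \nabla\chi(\xi)^\top\big(f(z,w(s))-f(x(s),w(s))\big),\\
b_*(z)&=\big(1-\chi(z-x(t))\big)\,\ell^\top(z-x(t)).
\end{align*}
By \eqref{flow}, the norms $\|\cdot\|_j$ of $p^{\rm loc}$, $q^{\rm loc}$ and $b_s$ are at most $ce^{-\beta(t-s)}$, and $\|b_*\|_j\le c$. The function $b_s$ vanishes for $|z-x(s)|\le\rho$, and $b_*$ vanishes for $|z-x(t)|\le\rho$.

\medskip\noindent\emph{Step 3: solutions with a small output error.} Define
\[
J(s,\tau,z)=\int_s^\tau\big|g(\phi(\tau',s,z),w(\tau'))\big|^2d\tau',
\]
\[
T=\max\Big(1,\frac1{2\alpha}\log\frac{8n\gamma}{\rho^2}\Big),\qquad
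\eta=\min\Big(1,\frac{\rho^2}{2\gamma},\frac d{1+\sup|f|}\Big).
\]
Note that $1/\eta\le c$ and $e^{c_0T}\le c$. We claim that
\begin{equation}\label{far}
\tau-s\ge T\ \text{ and }\ J(s,\tau,z)<\eta\quad\Longrightarrow\quad|\phi(\tau,s,z)-x(\tau)|\le\rho .
\end{equation}
Suppose that the solution lies outside $\cX\supset\cK_{3d}$ at some time in $[s,\tau]$. It then lies outside $\cK_{2d}$ on a sub-interval of length at least $\eta$. On this sub-interval the appended component of $g$ equals one, so $J\ge\eta$, a contradiction. The solution thus stays in $\cX$, and \eqref{detect} gives
\[
|\phi(\tau,s,z)-x(\tau)|^2\le\gamma(4ne^{-2\alpha T}+\eta)\le\rho^2 .
\]

\medskip\noindent\emph{Step 4: removal of the cut-off errors.} Let $\chi_0$ be a smooth scalar function with $\chi_0(0)=1$, equal to zero on $[\eta,\infty)$, and with each derivative bounded by $c$. For a smooth function $b$ that vanishes on the closed ball of radius $\rho$ about $x(\tau)$, and for $s\le\tau$, set
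\[
(U_{s,\tau}b)(z)=b(\phi(\tau,s,z))\,\chi_0(J(s,\tau,z)),\qquad
(U'_{s,\tau}b)(z)=b(\phi(\tau,s,z))\,\chi_0'(J(s,\tau,z)).
\]
Since $\mathcal D\phi=0$ and $\mathcal DJ=-|g|^2$,
\begin{equation}\label{U}
U_{\tau,\tau}b=b,\qquad\mathcal D\,U_{s,\tau}b=-|g|^2\,U'_{s,\tau}b .
\end{equation}
By \eqref{far}, both functions vanish identically when $\tau-s\ge T$. When $\tau-s\le T$, each derivative of $\phi$ and $J$ in $z$ is bounded on $\mathcal B$ by $c_0e^{c_0T}\le c$. Hence $\|U_{s,\tau}b\|_j+\|U'_{s,\tau}b\|_j\le c\|b\|_j$. Now define
\begin{align*}
p(s,\cdot)&=p^{\rm loc}(s,\cdot)+U_{s,t}b_*+\int_s^tU_{s,\tau}b_\tau\,d\tau,\\
q(s,\cdot)&=q^{\rm loc}(s,\cdot)-\Big(U'_{s,t}b_*+\int_s^tU'_{s,\tau}b_\tau\,d\tau\Big)g(\cdot,w(s)).
\end{align*}
Differentiating the lower limit of the first integral produces $-b_s$. Thus \eqref{local} and \eqref{U} give \eqref{transport}.

The terms containing $b_*$ vanish for $t-s\ge T$, and only $\tau\le s+T$ contributes to the integrals. All the added terms therefore have norms at most $c(1+T)e^{\beta T}e^{-\beta(t-s)}$. Since $\beta\le\alpha+1$, this proves \eqref{decay}.

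Finally, if $z$ is close enough to $x(s)$, then $|\phi(\tau,s,z)-x(\tau)|\le\rho$ for all $\tau\in[s,t]$. The added terms thus vanish near $z=x(s)$. Relation \eqref{jet} follows from $\partial_\xi\psi(t,s,0)=\Psi(t,s)$.

\subsection{Proof of Lemma \ref{lem:generic}}\label{app:generic}
Openness follows from the definition. For density we use very irregular profiles, in the spirit of \cite{FS}. Call $u$ \emph{rough} if, for every rational $t_0\in(0,\delta)$ and every unit vector $\ell\in\rr^6$, the ratio $|\ell^\top(u(t)-u(t_0))|/|t-t_0|$ is unbounded.

\medskip\noindent\emph{Rough profiles are dense.} Fix $t_0$ and an integer $M$. Consider the profiles for which, for every $\ell$, the ratio exceeds $M$ at some $t$. This set is open by compactness of the unit sphere. It is also dense. Indeed, given $\eta>0$, choose six distinct times $t_j\ne t_0$ with $|u(t_j)-u(t_0)|\le\eta$ and $M|t_j-t_0|<\eta/\sqrt6$. Then modify $u$ by at most $2\eta$ near these times, so that $u(t_j)-u(t_0)$ is $\eta$ times the $j$th basis vector. Baire's theorem gives the claim.

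\medskip\noindent\emph{Rough profiles separate solutions.} Let $u$ be rough, and suppose that $\varphi_0(t)+\varphi(t)^\top u(t)=0$ on $[0,\delta]$ with $\varphi_0$ and $\varphi$ Lipschitz. Then $\varphi(t_0)^\top(u(t)-u(t_0))=O(|t-t_0|)$, so $\varphi(t_0)=0$ at every rational $t_0$. Hence $\varphi$ and $\varphi_0$ vanish identically.

Write the system for $z=(x_1,a,b)$ as $\dot z=f_0(z)+\sum_ju_jf_j(z)$. Let $z$ and $z'$ be solutions in $\mathcal Z$ with the same output. Let $\mathcal O$ be the set of smooth functions $o$ on $\{x_1\ne0\}$ such that $o(z(t))=o(z'(t))$ for all $t$. Differentiating this equality and using the preceding paragraph shows that $\mathcal O$ is stable under Lie differentiation along $f_0,\dots,f_6$. It is also stable under sums, products, and division by nowhere vanishing members.

The fields multiplying $v$ are the partial derivatives with respect to $x_1$. The gradient of $|x_1|$ is $x_1/|x_1|$, and the divergence of $x_1/|x_1|$ is $2/|x_1|$. For either sensor, the components of $x_1$ therefore belong to $\mathcal O$. So do those of their derivative along $f_0$, which is $a-b\times x_1$. Differentiation with respect to $x_1$ gives $b$, and then $a$. Hence $z=z'$.

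Now let $\tilde z$ solve the variational equation along $z$, with $dh(z)\tilde z\equiv0$. The same argument applies to the set of functions $o$ such that $do(z)\tilde z\equiv0$. It gives $\tilde z=0$.

\medskip\noindent\emph{Rough profiles are exciting.} Suppose that a rough $u$ is not exciting. Then, for one of the sensors, there exist profiles $u^j\to u$ and corresponding solutions $z^j\ne z'^j$ in $\mathcal Z$ such that the left-hand side of \eqref{exciting}, divided by $|z^j(0)-z'^j(0)|^2$, tends to zero. Along a subsequence, $z^j$ and $z'^j$ converge uniformly to two solutions for $u$ with the same output. These two solutions coincide.

Along a further subsequence, $(z^j-z'^j)/|z^j(0)-z'^j(0)|$ converges uniformly to a solution $\tilde z$ of the variational equation. It satisfies $|\tilde z(0)|=1$ and $dh(z)\tilde z\equiv0$, which is impossible.

\end{document}
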